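\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sco}{\mathsf{s}}
\newcommand{\dft}{\mathsf{d}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\ }

\title{Prediction with Expert Advice:\\ The Constant Term of the Minimax Anytime Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In prediction with expert advice, a learner who knows the horizon $T$ can guarantee regret $\sqrt{T\ln n/2}$ against $n$ experts. Cai et al.\ recently obtained this bound at all times simultaneously, up to a factor $1+O(\sqrt{\ln\ln n/\ln n})$. We prove that the best anytime guarantee proportional to $\sqrt t$ is
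\[
R_t\le\sqrt{\tfrac t2\bigl(\ln n+\ln\ln n+C_*+o(1)\bigr)}
\]
for a universal constant $C_*\in[-1,\frac12]$, which we characterize by a variational problem that does not involve $n$. The upper and lower bounds have the same constant $C_*$, so they agree up to a factor $1+o(1/\ln n)$.
\end{abstract}

\section{Introduction}

Prediction with expert advice is a basic model of sequential decision-making~\cite{CBFHHSW97,CBL06}. In every round a learner spreads a unit of weight over $n$ experts, an adversary gives each expert a loss in $[0,1]$, and the learner pays the weighted average. The regret $R_t$ is the learner's total loss after $t$ rounds minus that of the best expert. For a known horizon $T$, multiplicative weights achieves $R_T\le\sqrt{T\ln n/2}$, with an optimal leading constant as $T$ and then $n$ grow~\cite{CBFHHSW97}.

An \emph{anytime} algorithm must meet its bound at every $t$. Decreasing learning rates give $\sqrt{t\ln n}$~\cite{CZ10}. Cai, Gupta, Jiang, Liaw, Mehta, Velegkas, and Wang~\cite{Cai26} removed the extra factor $\sqrt2$ by proving
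\begin{equation}\label{eq:cai}
R_t\le\Bigl(1+O\bigl(\sqrt{\ln\ln n/\ln n}\bigr)\Bigr)\sqrt{t\ln n/2}\qquad\text{for all }t\ge1 .
\end{equation}
This is the strongest published bound we know of. It replaces $\ln n$ by $\ln n+O(\sqrt{\ln n\ln\ln n})$, so it cannot distinguish $n$ experts from $n\ln^{100}n$ experts. We ask what the correct replacement is, up to an error that vanishes.

\subsection{Our Contribution}

\begin{theorem}\label{thm:main}
There is a constant $C_*\in[-1,\frac12]$ such that, for every $\eps>0$ and all sufficiently large $n$, the following hold.
\begin{enumerate}
\item[(a)] Some algorithm guarantees, for every loss sequence,
\[
R_t\le\sqrt{\tfrac t2\,(\ln n+\ln\ln n+C_*+\eps)}\qquad\text{for all }t\ge1 .
\]
\item[(b)] No algorithm guarantees this with $C_*-\eps$ in place of $C_*+\eps$.
\end{enumerate}
\end{theorem}

The optimal factor in~\eqref{eq:cai} is therefore $1+(\ln\ln n+C_*+o(1))/(2\ln n)$. Equation~\eqref{eq:formula} gives a variational formula for $C_*$. We do not have a closed form for it. The algorithm in (a) is defined through a value function, and we make no claim about its running time.

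\subsection{High-Level Proof Overview}

Regret $\frac c2\sqrt t$ is achievable essentially when $\E\max_iX_i(\tau)\le c\,\E\sqrt\tau$ for all stopping times $\tau$ and all Brownian motions $X_1,\dots,X_n$ whose correlations are controlled by the adversary. For $\lambda=c/\sqrt T$, the martingale $\sum_ie^{\lambda X_i(t)-\lambda^2t/2}$ measures the supply of experts that could reach $c\sqrt T$ at time $T$. From about time $T/c^2$ onward, the adversary can use the correlations to stake this supply on the game continuing. If the game survives from $T/c^2$ to $T$ with probability $1/c$, the surviving supply is multiplied by $c$. This leads to the balance $nc^2e^{-c^2/2}\asymp1$.

Two effects determine the constant term. The first occurs at the end, when the supply has to be concentrated on one expert. Once that expert holds more than half of it, the others can no longer offset its fluctuations. We show that this costs exactly $\kappa=\ln2-\frac12$.

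The second effect occurs near time $T/c^2$, when staking begins. We do not evaluate it. Instead we show that whatever is achievable for one large $n$ is achievable for all much larger $n$. We cut a good adversary into periods over which time grows by a factor $c^2$, insert gaps between the periods, and stake the supply on independent coin tosses in the gaps. The loss at the cuts vanishes, so the lower limit of the constant term is at least its upper limit.

\subsection{Related Work}

\emph{The anytime setting.} The closest work is~\cite{Cai26}, which aggregates a changing pool of multiplicative weights instances. Harvey, Liaw, and Portella had obtained the fixed-time leading constant for independent Brownian experts~\cite{HLP24} and for the expected maximum norm of a stopped martingale~\cite{HLP25}.

\emph{Exact constants for small $n$.} For two experts, Luo and Schapire~\cite{LS14} separated the anytime and fixed-time problems. Harvey, Liaw, Perkins, and Randhawa~\cite{HLPR} found the anytime constant, with a lower bound based on a stopped random walk. For fixed and geometric horizons, see~\cite{GPS16,CD26} and their references.

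\emph{Techniques.} Lemma~\ref{lem:duality} combines minimax duality for regret~\cite{AABR09} with the $\ell_1$-variation of martingales of probabilities~\cite{MZ77,Ney13}. Mixtures of exponential martingales are classical~\cite{RS70} and are used for experts in~\cite{KvE15}. The mixture in Lemma~\ref{lem:moments} is a form of the confluent hypergeometric potential of~\cite{Davis76,HLPR,HLP24}. The entropy identity~\eqref{eq:entropy} is standard~\cite{Fol85}. The number $\kappa$ is the slack in Pinsker's inequality between a point mass and a fair coin; the related suboptimality of log-sum-exp as a smoothing of the maximum is studied in~\cite{SG25}.

\section{Preliminaries and Problem Formulation}

In round $t$ the learner picks $p_t$ in the simplex $\Delta_n$ and then sees $\ell_t\in[0,1]^n$. Its regret is $R_t=\sum_{s\le t}\langle p_s,\ell_s\rangle-\min_i\sum_{s\le t}\ell_{s,i}$. Let $c_n$ be the infimum of those $c$ for which some algorithm guarantees $R_t\le\frac c2\sqrt t$ for all $t$. Define $c(n,\gamma)>0$ and $\gamma_n$ by
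\begin{equation}\label{eq:gamma}
\tfrac12c(n,\gamma)^2=\ln n+\ln\ln n+\gamma-\ln\sqrt{\pi/2},\qquad c_n=c(n,\gamma_n).
\end{equation}
Our task is to show that $\gamma_n$ converges and to bound its limit. Throughout, $\kappa=\ln2-\frac12$, the functions $\varphi,\Phi$ are the standard normal density and distribution function, and $C$ is a constant that may change from line to line. It is absolute unless stated otherwise.

Let $\mu(d\lambda)=d\lambda/\lambda$. A \emph{window} of width $w$ is an interval $[\lambda_0,e^w\lambda_0)$, and we always assume $0<w\le1/100$. For $c=c(n,\gamma)$ put
\[
e_\lambda(t,x)=e^{\lambda x-\lambda^2t/2},\qquad M_\lambda(t,x)=\frac1{nc}\sum_{i=1}^ne_\lambda(t,x_i).
\]
Completing the square shows that, for fixed $\gamma$ and uniformly in $\lambda,t,a$,
\begin{equation}\label{eq:kernel}
\frac{e_\lambda(t,c\sqrt t+a)}{nc}=(1+o(1))\,e^{\gamma+\lambda a}\,c\,\varphi(\lambda\sqrt t-c).
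\end{equation}
Call $\{\lambda:|\lambda\sqrt t-c|\le\sqrt c/2\}$ the \emph{core} at time $t>0$. Its $\mu$-measure is at most $2/\sqrt c$. The kernel $c\varphi(\lambda\sqrt t-c)$ has $\mu$-integral $\frac12+o(1)$ on each half of the core, and $o(1)$ on the part of any window outside the core.

We use the following standard facts about conditioning. Let $W$ be a Brownian motion with natural filtration $(\F_t)$, and let $E$ be an event of positive probability determined by a finite time. Write $P_t=\PP(E\mid\F_t)$ and $dP=\theta P\,dW$, with $\theta=0$ once $P$ vanishes. We call $\theta$ the \emph{drift of $E$}. Given $E$, the process $W-\int\theta\,dt$ is a Brownian motion, and
\begin{equation}\label{eq:entropy}
\tfrac12\E\Bigl[\int_a^b\theta^2dt\Bigm|E\Bigr]=\E[\ln(P_b/P_a)\mid E].
\end{equation}

A \emph{play} is a continuous martingale $X$ in $\mathbb R^n$ with $d\langle X_i\rangle=dt$ and $d\langle X_i,X_j\rangle=\sigma_i\sigma_j\,dt$ for $i\ne j$, where the \emph{loadings} $\sigma_i(t)\in[-1,1]$ are progressively measurable. The model is $dX_i=\sigma_i\,dW+\sqrt{1-\sigma_i^2}\,dB_i$, with independent Brownian motions $W,B_1,\dots,B_n$. A play is \emph{pure} if $dX_i=\sigma_i\,dW$ with $\sigma_i=\pm1$ and the filtration is that of $W$. Plays start from $0$ at time $0$ unless we say otherwise.

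\begin{lemma}\label{lem:duality}
(a) If $0<c<c_n$, there are a pure play and a stopping time $\tau$, bounded away from $0$ and $\infty$, with $\E\max_iX_i(\tau)>c\,\E\sqrt\tau$.

(b) If $c>c_n$, there is a continuous function $U$ with $\max_ix_i-c\sqrt t\le U(t,x)\le\max_ix_i$ such that $U(t,x)\ge\E U(\tau,X(\tau))$ for every play started from $x$ at time $t$ and every integrable stopping time $\tau\ge t$.
\end{lemma}

\begin{proof}
(a) Suppose not. Then $\E\max_iX_i(\tau)\le c\,\E\sqrt\tau$ for all pure plays and bounded $\tau$, as one sees by using $\tau+\eps$. We construct an algorithm with regret $\frac c2\sqrt t$. For $p\in\Delta_n$ let
\[
\Psi(p)=\inf\E\Bigl[c\sqrt{1+\tau}-\int_0^\tau\|u_t\|_1dt\Bigr],
\]
over $\Delta_n$-valued martingales $P=p+\int u\,dW$ and integrable stopping times of $W$. For bounded $\tau$, the pure play with $\sigma_iu_i=|u_i|$ has $\E\int_0^\tau\|u\|_1dt=\E\langle P_\tau,X(\tau)\rangle$. Hence $0\le\Psi\le c$.

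Let $p\pm d\in\Delta_n$ and $s>0$. Run $P=p+(W/s)d$ until the time $\rho$ when $|W|=s$. This time has mean $s^2$ and is independent of the sign of $W_\rho$. Continue near-optimally from $p\pm d$, with time dilated by $1+\rho$. Writing $\bar\Psi=\frac12(\Psi(p+d)+\Psi(p-d))$, we get $\Psi(p)\le\sqrt{1+s^2}\,\bar\Psi-s\|d\|_1$. Optimizing over $s$ gives
\begin{equation}\label{eq:curved}
\bar\Psi\ge\sqrt{\Psi(p)^2+\|d\|_1^2}.
\end{equation}
In particular $\Psi$ is bounded and midpoint convex, hence convex.

Let $q\in\Delta_n$ be random with finite support and mean $p$. Put $b=\E\|q-p\|_1$ and $F(z)=\E\Psi(p+z(q-p))$. By~\eqref{eq:curved} and Jensen's inequality, the second differences of $F^2$ on a grid of mesh $h$ are at least $2h^2b^2$. Also $F(h)\ge F(0)$. Letting $h\to0$ gives $F(1)^2\ge F(0)^2+b^2$, so by Cauchy--Schwarz
\[
\sqrt t\,\E\Psi(q)\ge\sqrt{t-1}\,\Psi(p)+\E\|q-p\|_1\qquad(t\ge1).
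\]
Set $V_t(x)=\sup_q\{\langle q,x\rangle-\sqrt t\,\Psi(q)\}$. For a random $v\in\{\pm1\}^n$, take $q$ to be $\eps$-optimal for $V_t(x+v)$ and let $p=\E q$. The last display gives $\E[V_t(x+v)-\langle p,v\rangle]\le V_{t-1}(x)+\eps$. By the minimax theorem and convexity of $V_t$, a single $p$ satisfies $V_t(x+v)-\langle p,v\rangle\le V_{t-1}(x)$ for all $v\in[-1,1]^n$. The algorithm plays this $p$, with $x=\sum_{s<t}(\one-2\ell_s)$. Since $V_0(0)=0$ and $V_t(x)\ge\max_ix_i-c\sqrt t$, telescoping gives $2R_t\le c\sqrt t$. This contradicts $c<c_n$.

(b) Let $U_h(t,x)=\sup\E[\max_i(x_i+hY_{N,i})-c\sqrt{t+h^2N}]$, over discrete martingales $Y$ from $0$ with increments in $[-1,1]^n$ and bounded stopping times $N$. Giving the losses $(\one-Y_j+Y_{j-1})/2$ to an algorithm with regret $\frac c2\sqrt t$ shows that $\E\max_iY_{N,i}\le c\,\E\sqrt N$. So $U_h$ obeys the two bounds in the statement. The $U_h$ are equicontinuous; let $U$ be a locally uniform limit along a sequence $h\to0$.

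For $v\in\{\pm1\}^n$ we have $U_h(t,x)\ge\frac12\sum_\pm U_h(t+h^2,x\pm hv)$. Mollifying and letting $h\to0$ shows that each mollification $\tilde U$ of $U$ satisfies $\partial_t\tilde U+\frac12v^\top(\nabla^2\tilde U)v\le0$. The covariance rate of a play is the mean of $vv^\top$ for independent signs with means $\sigma_i$. It\^o's formula and the growth bounds on $U$ now give the claim.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $X$ be a standard Brownian motion and $\tau>0$ a bounded stopping time of a filtration for $X$. For $\lambda,s>0$, $b\ge1$ and $s_k=e^{2wk}$,
\begin{align}
\E[e_\lambda(s,X(s));\tau>s]&\le2\,\E\bigl[1-e^{-\lambda^2\tau/2}\one\{\tau\le s\}\bigr],\label{eq:m1}\\
\E\int_{\tau^{-1/2}}^\infty e_\lambda(\tau,X(\tau))\frac{d\lambda}{\lambda^2}&\le4\,\E\sqrt\tau,\label{eq:m2}\\
\sum_{k\in\mathbb Z}\sqrt{s_k}\,\E\bigl[e^{bX(s_k)/\sqrt{s_k}};\tau>s_k\bigr]&\le Cw^{-1}b\,e^{b^2/2}\,\E\sqrt\tau.\label{eq:m3}
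\end{align}
\end{lemma}

\begin{proof}
For~\eqref{eq:m1}, stop the martingale $2\cosh(\lambda X(t))e^{-\lambda^2t/2}$ at $\tau\wedge s$ and use $\cosh\ge1$. If $\lambda^2s\ge1$, the right side of~\eqref{eq:m1} is at most $2\E\min\{1,\lambda^2\tau\}$. For~\eqref{eq:m2}, take $s=\lambda^{-2}$, apply optional stopping, and integrate. For~\eqref{eq:m3}, take $\lambda=b/\sqrt{s_k}$ and sum two geometric series.
\end{proof}

\section{Concentrating the Weight on One Expert}

This section shows how the adversary can end the game once $M_\lambda$ is of constant order on a window.

\begin{theorem}\label{thm:end}
Fix $\gamma\in\mathbb R$ and $\eps\in(0,1)$. There is $w_0>0$ such that the following holds for $w\le w_0$ and all large $n$ with $\gamma_n<\gamma$. Let $c=c(n,\gamma)$ and let $U$ be as in Lemma~\ref{lem:duality}. For any $t>0$, $x\in\mathbb R^n$ and window $J=[\lambda_0,e^w\lambda_0)$, put
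\[
N=N(t,x,J):=\int_J\min\{M_\lambda(t,x),c^{1/8}\}\,d\mu .
\]
Then $\lambda_0U(t,x)\ge(1+\eps)\ln N-\gamma-\kappa-\eps(1+3N)$.
\end{theorem}

By Brownian scaling we may assume $\lambda_0=1$. For a play started from $(t,x)$ define, at time $s\ge t$,
\[
f_i(\lambda)=\min\Bigl\{1,\frac{c^{1/8}}{M_\lambda(t,x)}\Bigr\}\frac{e_\lambda(s,X_i(s))}{nc},\qquad N_i=\int_Jf_i\,d\mu,\qquad\Sigma=\sum_iN_i .
\]
Let $p_i=N_i/\Sigma$, $y=\max_ip_i$ and $a=\max_iX_i(s)-c\sqrt s$. Then $dN_i=\lambda_iN_i\,dX_i$ with $\lambda_i\in[1,e^w]$, and $\Sigma$ is a positive martingale starting from $N$. We first record two bounds that are valid in every state.

\begin{lemma}\label{lem:crude}
For large $n$,
\[
U(s,X(s))+\gamma+w(|\gamma|+\Sigma)\ge\max\bigl\{\ln\max_iN_i-o(1),\ \ln\Sigma-4\bigr\}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:kernel}, $\max\{a,e^wa\}\ge Z:=\ln\max_iN_i-\gamma-o(1)$. Thus $U\ge a\ge Z-wZ_+$, and $Z_+\le|\gamma|+\Sigma$. This is the first bound.

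For the second, use zero loadings until $y\ge\frac18$. The drift of $\ln\Sigma$ is $-\frac12\sum_i\lambda_i^2p_i^2$. The drift of $\sum_ip_i^2$ is
\[
\sum_i\lambda_i^2p_i^2\Bigl(1-4p_i+3\sum_jp_j^2\Bigr)\ge\frac12\sum_i\lambda_i^2p_i^2\ge\frac1{2n}.
\]
Since $\sum_ip_i^2\le1$, the stopping time is integrable and $\ln\Sigma$ falls by at most $1$ in expectation. Apply the first bound at that time and use $1+\ln8<4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:end}]
If $|\ln N|\ge4/\eps$, the claim follows from Lemma~\ref{lem:crude} and $|\ln N|\le2N-\ln N$. So assume $|\ln N|<4/\eps$. It suffices to show $U(t,x)\ge\ln N-\gamma-\kappa-\eps$. We choose, in this order, a large $A$, small $\eta$ and $w_0$, and a large $n$.

Put $z=\ln\frac y{1-y}$. If $z\ge2$ initially, Lemma~\ref{lem:crude} suffices because $\ln(1+e^{-2})<\kappa$. Otherwise consider the $C^2$ potential
\[
F=\ln\Sigma+\bigl(z^2/8-\ln\cosh(z/2)\bigr)\one\{z>0\}.
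\]
For $z\le2$ we have $\ln\Sigma\le F\le\ln\Sigma+1$. Label the current leader $1$. When $z\ge0$,
\begin{equation}\label{eq:F}
F=\ln2+\tfrac12\ln N_1+\tfrac12\ln(\Sigma-N_1)+z^2/8,
\end{equation}
so $F=\ln N_1+\kappa$ at $z=2$.

Let $\chi:[0,1]\to[0,1]$ be continuous, zero on $[0,\eta]$ and one on $[2\eta,1]$. Use the loadings
\[
\sigma_i=\chi(p_i)-(1-\chi(p_i))\beta,\qquad\beta=\min\{1,y/(1-y)\}.
\]
These are bounded continuous functions of $(s,X(s))$, so such a play exists~\cite[Chapter~6]{SV79}. Stop at the first time $\tau$ when one of the following holds:
\[
\text{(i) }z\ge2;\qquad\text{(ii) }a\ge A;\qquad\text{(iii) }\Sigma\notin(1/A,A);\qquad\text{(iv) two of the $p_i$ are at least $\eta$}.
\]

\step{The drift of $F$.} Before $\tau$, all experts but the leader have loading $-\beta$. Let $\bar\lambda$ be the $p$-weighted mean of their $\lambda_i$. If $y\le\frac12$, the drift of $F$ is
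\[
-\tfrac12(\lambda_1\sigma_1-\bar\lambda)^2y^2-\tfrac12\sum_i\lambda_i^2p_i^2(1-\sigma_i^2),
\]
and $\sigma_1=1$ when $y\ge2\eta$. If $y>\frac12$, then $\sigma_1=\beta=1$, and by~\eqref{eq:F} the drift is
\[
-\tfrac14(\lambda_1^2+\bar\lambda^2)+\tfrac18(\lambda_1+\bar\lambda)^2-\tfrac z8(\lambda_1^2-\bar\lambda^2)\ge-Cw .
\]
In all cases it is at least $-Cwy^2-C\sum_ip_i^2\one\{p_i\le2\eta\}$.

Apply It\^o's formula to $\sum_iN_i^2$ and to $\sum_i\zeta(N_i)$, where $\zeta(0)=\zeta'(0)=0$ and $\zeta''(u)=e^{1-u/(2\eta A)}$. Since $\zeta(u)\le2e\eta Au$, this gives
\begin{equation}\label{eq:occupation}
\E\int_t^\tau\sum_ip_i^2\,ds\le A^4,\qquad\E\int_t^\tau\sum_ip_i^2\one\{p_i\le2\eta\}\,ds\le4e\eta A^4 .
\end{equation}
So $\tau$ is integrable and $\E F(\tau)\ge\ln N-C(w+\eta)A^4\ge\ln N-\eps/4$.

\step{The unwanted exits.} We have $\PP(\Sigma(\tau)=A)\le N/A$ and $\E F(\tau)\le N+1-\PP(\Sigma(\tau)=1/A)\ln A$. Hence (iii) has probability at most $\eps/20$ when $A$ is large.

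For (iv), let $Q=\sum_{i\ne j}\int_Jf_if_j\,d\mu$. Initially $Q\le c^{1/4}$. Before $\tau$ we have $\sigma_i\sigma_j\le\beta^2\le4y^2$ for $i\ne j$, so $Q\exp(-5\int y^2ds)$ is a supermartingale. Suppose (iv) holds at $\tau$ and (ii) does not. Then some $i\ne j$ have $f_i\ge f_j$ and $N_j\ge\eta/A$. By~\eqref{eq:kernel}, all but $o(1)$ of $N_j$ comes from the core. Cauchy--Schwarz gives $Q\ge\int_Jf_j^2d\mu\ge\sqrt c\,(\eta/A)^2/3$. By~\eqref{eq:occupation} and Markov's inequality, this has probability $o(1)$.

\step{The payoff.} In case (i), Lemma~\ref{lem:crude} gives
\[
U(\tau,X(\tau))\ge F(\tau)-\gamma-\kappa-w(|\gamma|+A)-o(1).
\]
The same holds in case (ii), where $U\ge A$ and $F\le\ln A+1$. In the remaining cases it holds with a further loss of $5$, again by Lemma~\ref{lem:crude}. Taking expectations completes the proof.
\end{proof}

\section{Asymptotics of the Minimax Anytime Regret}

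We now define the object that carries an adversary from one value of $n$ to another. Given a width $w$ and an integer $m$ with $r:=e^{wm}\ge2$, put, for $k,g\in\mathbb Z$,
\[
s_k=e^{2wk},\qquad t_g=s_{gm}=r^{2g},\qquad g(k)=\lfloor k/m\rfloor,\qquad J_k=\bigl[r/\sqrt{s_{k+1}},\,r/\sqrt{s_k}\bigr).
\]
A \emph{scheme} consists of $w$, $m$, and the following data.
\begin{itemize}
\item A Brownian motion $W$ with natural filtration $(\F_t)$, and a bounded random integer $K$ with $\{K\le k\}\in\F_{s_{k+1}}$ for all $k$. We write $G=g(K)$.
\item A \emph{sample expert} $Y=\int v\,dW+\int\sqrt{1-v^2}\,dB$. Here $W$, the Brownian motion $B$, and a label $\xi$ drawn at time $0$ are independent. The process $v\in[-1,1]$ is progressively measurable with respect to them. We require $v\equiv0$ on a set of labels of probability at least $w$.
\end{itemize}
Define
\begin{gather*}
\hat M^g_\lambda=\E\bigl[e_\lambda\bigl(t_g-t_{g-1},Y(t_g)-Y(t_{g-1})\bigr)\bigm|\F_{t_g}\bigr]\ge w,\qquad\hat N_k=\frac1r\int_{J_k}\hat M^{g(k)}_\lambda d\mu,\\
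\nu_k=\PP(K=k\mid\F_{t_{g(k)}}),\qquad\alpha_g=\PP(G\ge g\mid\F_{t_{g-1}}).
\end{gather*}
Write $\E^*Z=\E[\sqrt{s_K}Z]/\E\sqrt{s_K}$. The \emph{score} and \emph{defect} of the scheme are
\[
\sco=\E^*\ln\frac{\hat N_K}{\nu_K},\qquad
\dft=\E^*\Bigl[\Bigl(\frac{s_K}{t_{G+1}}\Bigr)^{1/4}+\sum_{g\le G}\sqrt{\frac{t_g}{s_K}}\,\bigl(1+\ln_+(r\alpha_g)\bigr)\Bigr].
\]
A sequence of schemes is \emph{admissible} if $w\to0$ and $\dft\ln(1/w)\to0$ along it. Let $\sco_*$ be the supremum of $\limsup\sco$ over admissible sequences.

We will prove that $\gamma_n\to\sco_*-\kappa$. Lemma~\ref{lem:stretch} turns a fixed scheme into a play for every large $n$. Lemma~\ref{lem:extract} turns a successful play into a scheme, and also gives the numerical upper bound. Lemma~\ref{lem:explicit} gives the numerical lower bound by exhibiting schemes.

\begin{lemma}\label{lem:stretch}
Fix a scheme and $\gamma\in\mathbb R$. Let $c=c(n,\gamma)$ and $J(T)=[e^{-2w}c/\sqrt T,\,e^{-w}c/\sqrt T)$. For all large $n$ there are a play $X$ and a stopping time $S>0$ with finitely many values such that $N=N(S,X(S),J(S))$ satisfies $\E[\sqrt SN]\le4\E\sqrt S$ and
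\[
\frac{\E[\sqrt S\ln N]}{\E\sqrt S}\ge\sco-2w-C\dft\bigl(|\sco|+\ln(1/w)\bigr)-o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the stopping time.} Put
\[
L=e^{-2w}c/r,\quad j_*=\lceil\log_2L\rceil,\quad\rho=L^{1/j_*}\in[\sqrt2,2],\quad g_0=-\lceil\ln c\rceil,\quad u_g=L^{2g-2}t_g .
\]
For $g\ge g_0$, \emph{gap $g$} consists of the $j_*$ intervals $(0.9u_g\rho^j,u_g\rho^j]$, $1\le j\le j_*$, which we call \emph{coins}. It is followed by \emph{block $g$}, the interval $(L^{2g}t_g,L^{2g}t_{g+1}]=(L^2u_g,u_{g+1}]$. Coins and blocks are called \emph{stages}. If a stage starts at $s$, then $(0.9s,s]$ meets no stage.

Let $W'$ be the common Brownian motion of the play. Realize the scheme's $W$ on $(t_g,t_{g+1}]$ by rescaling the increments of $W'$ on block $g$, and on $[0,t_{g_0}]$ by rescaling $W'$ on $[0,u_{g_0}]$. A coin is \emph{passed} if the increment of $W'$ over it exceeds a threshold chosen to give probability $1/\rho$. Let $S$ be the end of the first failed coin in gaps $g_0,\dots,G$, or $L^{2G}s_{K+1}$ if there is none.

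A whole gap is passed with probability $1/L$. Up to the common factor $L^{g_0-1}$, the weight $\sqrt T\,\PP(S=T)$ therefore satisfies
\begin{equation}\label{eq:weights}
\begin{aligned}
\text{weight of }T=L^{2g(k)}s_{k+1}&=e^w\sqrt{s_k}\,\PP(K=k),\\
\text{total weight of gap }g&\le3\sqrt{t_g}\,\PP(G\ge g).
\end{aligned}
\end{equation}

\step{Step 2: the experts.} The experts are i.i.d.\ given $W'$. Each is \emph{passive} with probability $1/c$, and then always has loading $0$. An active expert has loading $0$ outside the stages. At the start $s$ of a stage it computes $\hat\lambda=10(X_i(s)-X_i(0.9s))/s$ and acts as follows.
\begin{itemize}
\item If the stage is a block and $\hat\lambda\sqrt s\le L^{1/4}$, it \emph{imitates}: it follows the rescaled increments of a sample expert with the same $W$ and fresh $(B,\xi)$.
\item Otherwise it \emph{bets} on an event $E$, using the loading $\sigma=(\theta^E/\hat\lambda)\one\{|\theta^E|<\hat\lambda\}$, where $\theta^E$ is the drift of $E$. If $\hat\lambda\in J(T')$ for a possible value $T'$ of $S$ in this stage, then $E=\{S=T'\}$; these windows are disjoint. If not, $E$ is the event that $S$ exceeds the end of the stage.
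\end{itemize}
Fix a possible value $T$ of $S$ and $\lambda\in J(T)$. Different stages use independent private randomness, so
\begin{equation}\label{eq:product}
\bar M_\lambda:=\E[M_\lambda(T,X(T))\mid W']=\frac1{c^2}+\frac{1-1/c}{c}\prod_{\text{stages up to }T}F .
\end{equation}
Here $F$ is the mean, given $W'$, of $e^{\lambda\Delta X-\lambda^2\Delta t/2}$ over the stage (cut off at $T$) when $\hat\lambda$ is drawn from $\mathcal N(\lambda,10/s)$. That law arises from tilting by the exponential factor of $(0.9s,s]$.

\step{Step 3: one stage.} Write $\E_T$ for expectation given $S=T$, and let $\theta$ be the drift of this event. For a stage $(s,s']$ put $x=\lambda\sqrt s$, $x'=\lambda\sqrt{s'}$, and $\mathcal I=\frac12\E_T\int_s^{s'}\theta^2dt$. We have $\mathcal I\le C$ for coins, and $\mathcal I$ is bounded in terms of the scheme for blocks. We need three estimates.

(A) \emph{Early stages.} Suppose $x'\le2$. For any value of $\hat\lambda$ we have $\E_T(\Delta X)^2\le2s'(1+2\mathcal I)$. Jensen's inequality gives $(\E_T(\ln F)_-^2)^{1/2}\le Cx'\sqrt{1+\mathcal I}$.

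(B) \emph{Imitation.} In block $g$ with $x\le1$, we have $F\ge(1-o(1))\hat M^{g+1}_{\lambda L^g}$.

(C) \emph{Bets.} In each coin up to $T$, the drift $\theta$ equals the drift of one of the available bets. The same is true in a block containing $T$, and in the block just before a gap containing $T$. In such a stage with $x\ge1$, let $\mathcal A$ be the set of $\hat\lambda$ that select this bet and satisfy $|\hat\lambda/\lambda-1|\le\frac12x^{-1/2}$. Integrating out the private noise and using Jensen's inequality,
\[
\ln F\ge\ln\PP(\hat\lambda\in\mathcal A)+\E_{\hat\lambda\mid\mathcal A}\Bigl[\lambda\int\sigma\,dW'-\frac{\lambda^2}2\int\sigma^2dt\Bigr].
\]
Given $S=T$, the bracket is a martingale increment plus the time integral of
\begin{equation}\label{eq:bet}
\tfrac12\theta^2-\tfrac12(\theta-\lambda\sigma)^2\ge\tfrac12\theta^2\bigl(1-x^{-1}-\one\{|\theta|\ge\lambda/2\}\bigr).
\end{equation}
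We use (C) for blocks only when $x\ge\sqrt L$, so an accurate $\hat\lambda$ does not lead to imitation. If $T>s'$, then $T\ge\rho s'$, and accuracy alone selects the right bet. In that case $\ln\PP(\hat\lambda\in\mathcal A)\ge-C/x$. If $T$ lies in the stage, then $\PP(\hat\lambda\in\mathcal A)\ge\frac13$, and this probability tends to $1$ at every fixed interior position of the window.

For a coin rescaled to $[0,1]$, we have $|\theta_t|=\varphi(z)/(\Phi(z)\sqrt{1-t})$, where $z$ is the signed distance to the threshold divided by $\sqrt{1-t}$. As $\varphi^{5/2}\Phi^{-3/2}$ is bounded and integrable, $\E_T|\theta_t|^{5/2}\le C(1-t)^{-3/4}$. Hence~\eqref{eq:bet} gives, for coins with $x\ge1$,
\begin{equation}\label{eq:coin}
\E_T\ln F\ge\mathcal I-Cx^{-1/2}.
\end{equation}
By~\eqref{eq:entropy}, $\mathcal I=\ln\rho$ for a passed coin. In a block, $\theta$ is a rescaling of one of finitely many square-integrable processes fixed by the scheme. So the integral of~\eqref{eq:bet} has mean $\mathcal I-o(1)$, by dominated convergence.

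\step{Step 4: summing the stages.} For a probability density $q$ on $(J(T),\mu)$, put
\[
\Gamma(T)=\E_T\int q\ln(\bar M_\lambda/q)\,d\mu .
\]
First let $T=L^{2g}s_{k+1}$ with $g=g(k)$. Then $\lambda^\circ=\lambda L^{g-1}$ ranges over $J_k$, and $\sqrt{t_{g+1}/s_{k+1}}\le\lambda\sqrt{u_g}\le r$. Choose $q(\lambda)=\hat M^g_{\lambda^\circ}/(r\hat N_k)$. It is known at the end of block $g-1$, is independent of the coins, and has moments of all orders bounded independently of $n$. The stages contribute as follows.
\begin{itemize}
\item Before block $g-1$, the values $x'$ are at most $L^{-1/2}$ and decay geometrically into the past. By (A) and Cauchy--Schwarz these stages lose $o(1)$.
\item Block $g-1$ contributes at least $\ln\hat M^g_{\lambda^\circ}-o(1)$, by (B).
\item Gap $g$ contributes at least $\ln L-C(s_k/t_{g+1})^{1/4}$, by~\eqref{eq:coin}.
\item Block $g$ contributes at least $\E_T\ln(1/\nu_k)-o(1)$, by (C) and~\eqref{eq:entropy}.
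\end{itemize}
Since $rL/c=e^{-2w}$, equation~\eqref{eq:product} gives
\begin{equation}\label{eq:regular}
\Gamma(T)\ge\E[\ln(\hat N_k/\nu_k)\mid K=k]-2w-C(s_k/t_{g+1})^{1/4}-o(1).
\end{equation}

Now let $T=u_g\rho^j$ with $g>g_0$, and choose $q=1/w$. Here $\lambda\sqrt{u_{g-1}\rho^j}\in[1,e^w)$. The $j_*-1$ passed coins after coin $j$ of gap $g-1$ have geometrically increasing $x\ge1$. By~\eqref{eq:coin} and (A), all coins together contribute at least $\ln L-C$. Block $g-1$ has $x\ge\sqrt L$ and contributes at least $\E_T\ln(1/\alpha_g)-o(1)$. Block $g-2$, if present, contributes at least $\ln w-o(1)$ by (B). Earlier blocks lose $o(1)$ by (A). Thus
\begin{equation}\label{eq:gapdate}
\Gamma(T)\ge-\E[\ln_+(r\alpha_g)\mid G\ge g]-C\ln(1/w).
\end{equation}
In gap $g_0$ we only have $\Gamma(T)\ge-\ln c-C\ln(1/w)$, but the weight of this gap is $O(r^{g_0})=o(1/\ln c)$. The gaps have total weight at most $3\dft$ times that of the blocks. So by~\eqref{eq:weights}, \eqref{eq:regular} and~\eqref{eq:gapdate}, the weighted mean of $\Gamma$ obeys the lower bound in the lemma.

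\step{Step 5: from $\bar M$ to $N$.} Write $M_\lambda=M_\lambda(T,X(T))$. The von Bahr--Esseen inequality~\cite{vBE65} states that $\E|\sum Z_i|^p\le2\sum\E|Z_i|^p$ for independent centered $Z_i$ and $1\le p\le2$. Apply it given $W'$, with $p=1+w$. Each $X_i$ is a Brownian motion and $\lambda^2T\le e^{-2w}c^2$, so
\[
\E|M_\lambda-\bar M_\lambda|^{1+w}\le Cn^{-w}e^{w(1+w)\lambda^2T/2}\le n^{-\beta}
\]
for some $\beta=\beta(w)>0$. As $\bar M_\lambda\ge c^{-2}$, the event $M_\lambda<(1-1/c)\bar M_\lambda$ has probability at most $c^6n^{-\beta}$. The fourth moments of $\ln M_\lambda$ and $\ln\bar M_\lambda$ are $c^{O(1)}$, and $1/\PP(S=T)=e^{O(\ln^2c)}=n^{o(1)}$. By H\"older's inequality, replacing $\bar M$ by $M$ lowers $\Gamma(T)$ by at most $o(1)$, uniformly in $T$.

Finally, Jensen's inequality and $\ln_+z\le\sqrt z$ give
\[
\ln N\ge\int q\ln(M_\lambda/q)\,d\mu-c^{-1/16}\int(q^2+M_\lambda)\,d\mu .
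\]
On $J(S)$ we have $\sqrt S/c\le1/\lambda$, so~\eqref{eq:m2} gives $\E[\sqrt S\int_{J(S)}M_\lambda d\mu]\le4\E\sqrt S$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:extract}
If $\gamma_n>\gamma$ for infinitely many $n$, then $\gamma+\kappa\le\min\{\sco_*,\ln\sqrt{2\pi}\}$.
\end{lemma}

\begin{proof}
Here $C$ may depend on $\gamma$. Fix $\eps\in(0,1)$ and then a small $w_0$, and let $n\to\infty$ along the given sequence. Put $c=c(n,\gamma)$, $m=\lceil\ln c/w_0\rceil$ and $w=(\ln c)/m$. Then $r=c$ and $w\to w_0$. Take $X,W,\tau$ from Lemma~\ref{lem:duality}(a). Let $I$ maximize $X_i(\tau)$, and put $Z=c(X_I(\tau)/\sqrt\tau-c)$, so that $\E[\sqrt\tau Z]>0$.

\step{Step 1: placing the grid.} On $\{Z\ge0\}$, equation~\eqref{eq:kernel} shows that the $\mu$-integral of $M_\lambda(\tau,X(\tau))$ over the upper half of the core is at least $e^{\gamma+Z}/3$. By~\eqref{eq:m2}, $\E[\sqrt\tau Z_+]\le C\E\sqrt\tau$. Hence $\E[\sqrt\tau|Z|]\le C\E\sqrt\tau$.

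Define $K$ by $s_K<\tau\le s_{K+1}$. Then $\E^*|Z|\le C$ and $\E^*Z\ge-Cw$. Let $\mathcal B$ be the event that $\ln\sqrt\tau$ is within $c^{-1/2}$ of $w\mathbb Z$. Brownian rescaling leaves $Z$ unchanged. Averaging over a time scale whose logarithm is uniform on $[0,2\ln c]$, we may therefore fix a scale for which
\begin{equation}\label{eq:offset}
\E^*\Bigl[(1+|Z|)\Bigl(\one_{\mathcal B}+(s_K/t_{G+1})^{1/4}+(t_G/s_K)^{1/4}\Bigr)\Bigr]\le\frac C{\ln c}.
\end{equation}
Let $N_{i,k}(t)=\frac1{nc}\int_{J_k}e_\lambda(t,X_i(t))\,d\mu$ and $N_k=\sum_iN_{i,k}$. The window $J_K$ contains half of the core at time $\tau$, and all of it outside $\mathcal B$. So~\eqref{eq:kernel} gives
\begin{equation}\label{eq:terminal}
\ln N_{I,K}(\tau)\ge\gamma+Z-2w|Z|-2\cdot\one_{\mathcal B}-o(1).
\end{equation}

\step{Step 2: an entropy inequality.} We have $dN_{i,k}=\lambda_{i,k}\sigma_iN_{i,k}\,dW$ with $\lambda_{i,k}\in J_k$. Let $p_{i,k}(t)$ be the conditional probability of $E=\{I=i,K=k\}$, and let $\theta_{i,k}$ be its drift. Given $E$, the drift of $\ln N_{i,k}$ is $\frac12\theta_{i,k}^2-\frac12(\theta_{i,k}-\lambda_{i,k}\sigma_i)^2$. With $g=g(k)$, equation~\eqref{eq:entropy} gives
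\[
\E[\ln N_{i,k}(\tau);E]=\E\Bigl[p_{i,k}(t_g)\ln\frac{N_{i,k}(t_g)}{p_{i,k}(t_g)}\Bigr]-\frac12\E\int_{t_g\wedge\tau}^\tau p_{i,k}(\theta_{i,k}-\lambda_{i,k}\sigma_i)^2dt .
\]
For $t\in(s_k,s_{k+1}]$, let $\Delta^2$ be the sum of $p_{i,l}(\theta_{i,l}-\lambda_{i,l}\sigma_i)^2$ over all $i$ and all $l\ge k$ with $g(l)=g(k)$. Sum the last display with weights $\sqrt{s_k}$ and use the log-sum inequality in $i$. This yields
\begin{equation}\label{eq:D}
\E^*\ln N_{I,K}(\tau)\le\E^*\ln\frac{N_K(t_G)}{\nu_K}-D,\qquad
D:=\frac{\sum_k\sqrt{s_k}\,\E\int_{s_k\wedge\tau}^{s_{k+1}\wedge\tau}\Delta^2dt}{2\,\E\sqrt{s_K}} .
\end{equation}

\step{Step 3: $D\ge\kappa-\eps-o(1)$.} Consider $s_k<t<s_{k+1}\wedge\tau$. Let $u_0$ be the diffusion coefficient of $\PP(G>g(k)\mid\F_t)$. This probability and the $p_{i,l}$ occurring in $\Delta^2$ sum to one, so their diffusion coefficients sum to zero. Fix $i$, and put $y=p_{i,k}$, $u=|p_{i,k}\theta_{i,k}|$ and $\Lambda=c/\sqrt{s_k}$. Split $\Delta^2=\Delta_1^2+\Delta_2^2$ into the term $(i,k)$ and the rest. All the $\lambda_{j,l}$ involved are at most $\Lambda$, and $\lambda_{i,k}\ge e^{-w}\Lambda$. Hence
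\[
u\ge e^{-w}\Lambda y-\sqrt y\,\Delta_1,\qquad u\le\Lambda(1-y)+\sqrt{1-y}\,\Delta_2+|u_0| .
\]
Eliminating $\Lambda$ and applying Cauchy--Schwarz,
\begin{equation}\label{eq:imbalance}
u\,\bigl(e^{-w}y-(1-y)\bigr)\le\sqrt{y(1-y)}\,\Delta+|u_0| .
\end{equation}
Note that $\int_{1/2}^1(2y-1)^2\,dy/y=\kappa$. So there is a convex $C^2$ function $f$, zero on $[0,\frac12]$, with $f''$ compactly supported in $(\frac12,1)$ and
\[
f''(y)\le(1-\eps)\frac{(2y-1)^2}{y(1-y)},\qquad\kappa-\eps\le f(1)\le\kappa .
\]
For small $w_0$, inequality~\eqref{eq:imbalance} gives $f''(y)u^2\le\Delta^2+C_\eps u_0^2$. At most one $i$ has $p_{i,k}>\frac12$. It\^o's formula for $\sum_if(p_{i,k})$ therefore gives
\[
f(1)\,\PP(K=k)\le\E\max_ip_{i,k}(s_k)+\frac12\E\int_{s_k\wedge\tau}^{s_{k+1}\wedge\tau}(\Delta^2+C_\eps u_0^2)\,dt .
\]
Sum this with weights $\sqrt{s_k}/\E\sqrt{s_K}$. We check that the two error terms are $o(1)$.

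By the It\^o isometry, the integrals of $u_0^2$ weighted by $\sqrt{s_k}$ have total mean at most $\sum_g\sqrt{t_{g+1}}\PP(G>g)\le2\E\sqrt{t_G}$. This is $o(\E\sqrt{s_K})$ by~\eqref{eq:offset}.

The other error is $\E^*\one\{I=I_K\}$, where $I_k$ maximizes $p_{i,k}(s_k)$. If $I=I_K$, one of four events occurs:
\begin{itemize}
\item $\mathcal B$, which is negligible by~\eqref{eq:offset};
\item $Z<-c$, which is negligible since $\E^*|Z|\le C$;
\item $\max_iX_i(s_K)>(c+1)\sqrt{s_K}$, which is negligible by~\eqref{eq:m3} with $b=c+1$, since $nbe^{-b^2/2}\to0$;
\item $X_{I_K}(\tau)-X_{I_K}(s_K)\ge(\sqrt c-3)\sqrt{s_K}$.
\end{itemize}
Given $\F_{s_k}$, a rise of this size by $X_{I_k}$ during $[s_k,s_{k+1}]$ has probability $o(1)$. Also $\sum_k\sqrt{s_k}\PP(\tau>s_k)\le Cw^{-1}\E\sqrt{s_K}$. So the fourth event is negligible too, and the bound on $D$ follows. With~\eqref{eq:terminal} and~\eqref{eq:D}, we obtain
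\begin{equation}\label{eq:star}
\E^*\ln\frac{N_K(t_G)}{\nu_K}\ge\gamma+\kappa-\eps-Cw-o(1).
\end{equation}

\step{Step 4: the numerical bound.} For $\lambda\in J_k$ we have $\sqrt{s_k}/c\le1/\lambda$, and $\tau>t_{g(k)}$ holds exactly when $\lambda\ge t_G^{-1/2}$. By~\eqref{eq:m1},
\begin{align*}
\E\Bigl[\sqrt{s_K}\,\frac{N_K(t_G)}{\nu_K}\Bigr]
&\le\sum_k\sqrt{s_k}\,\E[N_k(t_{g(k)});\tau>t_{g(k)}]\\
&\le2\,\E\int_0^\infty\bigl(1-e^{-\lambda^2\tau/2}+\one\{\lambda\ge t_G^{-1/2}\}\bigr)\frac{d\lambda}{\lambda^2}
=\sqrt{2\pi}\,\E\sqrt\tau+2\,\E\sqrt{t_G}.
\end{align*}
By Jensen's inequality the left side of~\eqref{eq:star} is at most $\ln\sqrt{2\pi}+w+o(1)$. Letting $w_0\to0$ and $\eps\to0$ gives $\gamma+\kappa\le\ln\sqrt{2\pi}$.

\step{Step 5: the scheme and its score.} Keep $W$ and $K$. Let the sample expert have $v\equiv0$ with probability $w$, and otherwise be a uniformly chosen $X_i$. Put $b=(\ln c)^{2/3}$. For $g=g(k)$, let $E_k$ be the part of $N_k(t_g)$ due to experts with $X_i(t_{g-1})>b\sqrt{t_{g-1}}$. On $J_k$ we have $\lambda\sqrt{t_{g-1}}\le\sqrt{t_g/s_k}\le1$. Thus $N_k(t_g)\le e^{b\sqrt{t_g/s_k}}\hat N_k/(1-w)+E_k$. Since $\hat N_k\ge w^2/c$,
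\begin{equation}\label{eq:forget}
\ln\frac{N_k(t_g)}{\hat N_k}\le b\sqrt{t_g/s_k}+2w+cE_k/w^2 .
\end{equation}
To bound $\E[E_k;K=k]$, enlarge the event to $\{\tau>t_{g-1}\}$ and condition on $\F_{t_{g-1}}$. Then use $e^z\one\{z>b\}\le e^{b-b^2+bz}$, the bound $\sqrt{s_k}\le c^2\sqrt{t_{g-1}}$, and~\eqref{eq:m3}. The result is $\E^*E_K\le c^{O(1)}e^{b-b^2/2}=o(1/c)$. By~\eqref{eq:offset}, \eqref{eq:star} and~\eqref{eq:forget}, we have $\sco\ge\gamma+\kappa-\eps-Cw-o(1)$.

\step{Step 6: the defect.} The terms with $g<G$ total at most $2(1+\ln c)/c$. By~\eqref{eq:offset}, it remains to bound $\E^*[\sqrt{t_G/s_K}\ln_+(c\alpha_G)]$. For $g=g(k)$ put
\[
\Xi_k=c\,\alpha_g\hat N_k\frac{N_k(\tau)}{N_k(t_g)}\sqrt{t_g/s_k}.
\]
The process $N_k$ is a martingale, and $\E[c\hat N_k\mid\F_{t_{g-1}}]=w$. Hence $\E[\Xi_k;K=k]\le w\sqrt{t_g/s_k}\,\PP(G\ge g)$. Summing gives $\E[\sqrt{t_G}\,\Xi_K]\le4\E\sqrt{t_G}$. By~\eqref{eq:terminal} and~\eqref{eq:forget},
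\[
\ln_+(c\alpha_G)\le\Xi_K+b+cE_K/w^2+C(1+|Z|)+\tfrac12\ln(s_K/t_G).
\]
After multiplication by $\sqrt{t_G/s_K}$, each term has $\E^*$-mean $o(1)$, using~\eqref{eq:offset}. So $\dft\to0$ for fixed $w_0$. A diagonal choice with $\eps,w_0\to0$ gives an admissible sequence, and $\sco_*\ge\gamma+\kappa$.
\end{proof}

\begin{lemma}\label{lem:explicit}
We have $\sco_*\ge\ln\sqrt{2\pi}-\frac32$.
\end{lemma}

\begin{proof}
Let $H=1+W$ and let $\tau$ be its first zero. Define $K$ by $s_K<\tau\le s_{K+1}$, clipped to $[0,k_1]$. Put $\psi(b)=b+\varphi(b)/\Phi(b)>0$ and $v(b,h)=h/\sqrt{h^2+\psi(b)^2}$. With probability $w$ the sample expert has loading $0$. Otherwise it has loading $v(B_t/\sqrt t,\sqrt t/H_t)$ before $\tau$, and $0$ afterwards. We let $k_1\to\infty$, then $m\to\infty$, then $w\to0$.

The hitting time of zero from level $a$ has density $a(2\pi T^3)^{-1/2}e^{-a^2/(2T)}$. So $\sqrt{s_k}\,\PP(s_k<\tau\le s_{k+1})\to\sqrt{2/\pi}\,(1-e^{-w})$. The integrand of the score is at least $\ln(w^2/r)$, and that of the defect is at most $C\ln r$. We may therefore ignore $k=k_1$ and any bounded set of $k$. In other words, we pass to the limit $g\to\infty$ and average uniformly over $k$ modulo $m$.

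\step{The defect.} We have $\alpha_g\le CH(t_{g-1}\wedge\tau)/\sqrt{t_g}$, and $\E H(t\wedge\tau)^2\le C\sqrt t$ for $t\ge1$. Thus $\sqrt{t_g}\,\E[r\alpha_g;G\ge g]=r\sqrt{t_g}\,\E\alpha_g^2\le C$. Each $g$ contributes $O(1)$ to the numerator of $\dft$ and order $\ln r$ to its denominator. So $\dft=O(1/\ln r)$, which tends to $0$ as $m\to\infty$.

\step{The score.} For $b\sim\mathcal N(x,1)$ and $v=v(b,h)$, let
\[
\mathcal G(x,h)=\E\bigl[xvh-x^2(1-\sqrt{1-v^2})\bigr].
\]
Since $\psi(b)\ge\max\{b,1/(C+C|b|)\}$, we have $\E\psi(b)^{-2}\le C(1+x)^{-2}$. It follows that $|\partial_h\mathcal G|\le Ch\min\{1,x\}$. Also $\mathcal G(x,0)=0$. Let $V$ be the norm of a standard Gaussian vector in $\mathbb R^3$, so that $\E V^{-2}=1$, and put
\[
\mathcal J(A)=2\int_0^A\E\,\mathcal G(x,1/V)\,\frac{dx}x .
\]
Fix $k$, $g=g(k)$ and $\lambda\in J_k$. Apply the Gibbs variational inequality, giving $B$ drift $\lambda$ on $[0,t_g]$ at entropy cost $\lambda^2t_g/2$. With $\E_B$ the mean over this tilted $B$,
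\[
\ln\hat M^g_\lambda\ge\ln(1-w)-\frac{\lambda^2t_{g-1}}2+\E_B\int_{t_{g-1}}^{t_g}\Bigl(\lambda v\,dW-\lambda^2\bigl(1-\sqrt{1-v^2}\bigr)dt\Bigr).
\]
Given $\tau=T$, the process $H$ is a three-dimensional Bessel bridge from $1$ to $0$, with drift $1/H-H/(T-t)$~\cite{RY99}. As $g\to\infty$ with $t/T$ fixed, $H_t/\sqrt t$ converges in law to $\sqrt{1-t/T}\,V$. It also dominates this limit stochastically, which justifies passing to the limit in the integral. The second drift term costs at most $C\,dt/(T-t)$, because $v/h\le1/\psi$. Dropping the factor $\sqrt{1-t/T}$ costs the same, by the bound on $\partial_h\mathcal G$. So, in the limit,
\[
\E[\ln\hat M^g_\lambda\mid\tau=T]\ge\mathcal J(\lambda\sqrt{t_g})-2w-C\sqrt{t_g/s_k}-C\ln\frac T{T-t_g}.
\]
If $s_k>t_g$, the hitting density gives $r\nu_k/w\le e^{3w}\sqrt{2/\pi}\,\lambda H(t_g)(1-t_g/s_k)^{-3/2}$. If $s_k=t_g$, we use $\nu_k\le1$. Now apply Jensen's inequality on $J_k$. The limiting mean of $\ln(\hat N_k/\nu_k)$ given $K=k$ is at least the average over $\lambda\in J_k$ of
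\[
\mathcal J(A)-\ln A+\ln\sqrt{\pi/2}-\E\ln V-5w-C_w\sqrt{t_g/s_k},\qquad A=\lambda\sqrt{t_g}\ge\sqrt{t_{g+1}/s_{k+1}}\ge1 .
\]
Averaging over $k$ and taking the remaining limits,
\begin{equation}\label{eq:scorelimit}
\sco_*\ge\liminf_{A\to\infty}\bigl(\mathcal J(A)-\ln A\bigr)+\ln\sqrt{\pi/2}-\E\ln V .
\end{equation}

\step{The integral.} Write $\int_0^A\mathcal G(x,h)\,dx/x$ as a double integral over $0<x\le A$ and $b\in\mathbb R$. The integrand is at most $h^2(1/\psi+x/\psi^2)\varphi(b-x)$ in absolute value. So replacing the constraint $x\le A$ by $b\le A$ costs $O(h^2/A)$. Integrating over $x>0$ then leaves
\[
\int_{-\infty}^A\bigl(\sqrt{h^2+\psi^2}-\psi\bigr)\Phi\,db .
\]
Let $Z_1,Z_2$ be independent standard normals, and put $z(b)=\psi(b)\Phi(b)=\E(b-Z_1)_+$. Then $z'=\Phi$, $z(A)\ge A$, and
\[
\int_{\mathbb R}(\psi-z)\Phi\,db=\int_{\mathbb R}z(1-\Phi)\,db=\tfrac12\E(Z_2-Z_1)_+^2=\tfrac12 .
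\]
The map $u\mapsto\sqrt{h^2+u^2}-u$ is positive and $1$-Lipschitz on $[0,\infty)$. The integral is therefore at least
\[
\int_0^A\bigl(\sqrt{h^2+z^2}-z\bigr)dz-\frac12\ge\frac{h^2}2\ln\frac{2A}h+\frac A2\bigl(\sqrt{h^2+A^2}-A\bigr)-\frac12 .
\]
The middle term increases to $h^2/4$. Taking $h=1/V$ gives
\[
\mathcal J(A)-\ln A\ge\ln2-\tfrac12+\E[V^{-2}\ln V]-o(1).
\]
Finally, $\E[(1-V^{-2})\ln V]=2\int_0^\infty(u^2-1)\varphi(u)\ln u\,du=1$, by parts. Substituting in~\eqref{eq:scorelimit} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:extract} gives $\limsup\gamma_n+\kappa\le\min\{\sco_*,\ln\sqrt{2\pi}\}$.

Now let $\gamma>\liminf\gamma_n$ and $\eps\in(0,1)$. Take any scheme whose width is at most the $w_0$ of Theorem~\ref{thm:end}. For large $n$ with $\gamma_n<\gamma$, the play of Lemma~\ref{lem:stretch} satisfies $\E U(S,X(S))\le U(0,0)=0$. Apply Theorem~\ref{thm:end} at $(S,X(S))$ with the window $J(S)$, for which $1/\lambda_0$ is a fixed multiple of $\sqrt S$. Letting $n\to\infty$ along this subsequence,
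\[
(1+\eps)\Bigl(\sco-2w-C\dft\bigl(|\sco|+\ln(1/w)\bigr)\Bigr)\le\gamma+\kappa+13\eps .
\]
Use this along admissible sequences, and then let $\eps\to0$ and $\gamma\downarrow\liminf\gamma_n$. We get $\sco_*\le\liminf\gamma_n+\kappa$.

Together with Lemma~\ref{lem:explicit}, this shows that $\gamma_n\to\sco_*-\kappa$ and $\ln\sqrt{2\pi}-\frac32\le\sco_*\le\ln\sqrt{2\pi}$. By~\eqref{eq:gamma}, $\frac12c_n^2=\ln n+\ln\ln n+C_*+o(1)$, where
\begin{equation}\label{eq:formula}
C_*=\sco_*-\ln\sqrt{2\pi}+\tfrac12\in\bigl[-1,\tfrac12\bigr].
\end{equation}
Since $\frac c2\sqrt t=\sqrt{\frac t2\cdot\frac{c^2}2}$, both parts follow from the definition of $c_n$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AABR09} J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. \emph{COLT}, 2009.
\bibitem{vBE65} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.
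\bibitem{Cai26} Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, G.~Velegkas, and D.~Wang. Prediction with expert advice: Anytime regret with many experts matches the fixed-time constant. arXiv preprint, September 2026.
\bibitem{CD26} J.~Calder and N.~Drenska. On prediction from expert advice with more than five experts. arXiv:2610.05186, 2026.
\bibitem{CBFHHSW97} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P. Helmbold, R.~E. Schapire, and M.~K. Warmuth. How to use expert advice. \emph{J. ACM} 44, 1997.
\bibitem{CBL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CZ10} A.~Chernov and F.~Zhdanov. Prediction with expert advice under discounted loss. \emph{ALT}, 2010.
\bibitem{Davis76} B.~Davis. On the $L^p$ norms of stochastic integrals and other martingales. \emph{Duke Math. J.} 43, 1976.
\bibitem{Fol85} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.
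\bibitem{GPS16} N.~Gravin, Y.~Peres, and B.~Sivan. Towards optimal algorithms for prediction with expert advice. \emph{SODA}, 2016.
\bibitem{HLPR} N.~J.~A. Harvey, C.~Liaw, E.~Perkins, and S.~Randhawa. Optimal anytime regret with two experts. \emph{Math. Stat. Learn.} 6, 2023.
\bibitem{HLP24} N.~J.~A. Harvey, C.~Liaw, and V.~S. Portella. Continuous prediction with experts' advice. \emph{JMLR} 25(228), 2024.
\bibitem{HLP25} N.~J.~A. Harvey, C.~Liaw, and V.~S. Portella. On the expected infinity-norm of high-dimensional martingales. 2025.
\bibitem{KvE15} W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.
\bibitem{LS14} H.~Luo and R.~E. Schapire. Towards minimax online learning with unknown time horizon. \emph{ICML}, 2014.
\bibitem{MZ77} J.-F. Mertens and S.~Zamir. The maximal variation of a bounded martingale. \emph{Israel J. Math.} 27, 1977.
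\bibitem{Ney13} A.~Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. \emph{J. Theoret. Probab.} 26, 2013.
\bibitem{RY99} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.
\bibitem{RS70} H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41, 1970.
\bibitem{SG25} T.~Samakhoana and B.~Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.
\bibitem{SV79} D.~W. Stroock and S.~R.~S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\end{thebibliography}

\end{document}
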